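# A Dichotomy for Emergence of Skills: Smooth Scaling Laws Force Local Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A scaling law reports how the loss of the best models falls with data, and it appears to say nothing about what those models compute. We show that in a generative version of the random skill graph of Arora and Goyal, a continuous scaling law determines their predictions. Skills may combine by any continuous noisy rule, subject to an identifiability condition. The learners may form any class closed under constant overhead, such as all polynomial-time algorithms. We prove: (a) Either the scaling law has a jump, or the best models in the class agree with belief propagation run on a bounded number of training texts. Saving even one percent of the data over belief propagation forces a jump of a definite size. (b) Under a continuous law, the best competence on every task involving $k'$ skills is given by an exact formula, for every $k'$, and is also continuous. (c) Whether a jump occurs at some scale depends only on the language. It occurs exactly when the belief propagation recursion has more than one fixed point at some scale.

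## 1 Introduction

The loss of language models falls smoothly with scale [Hoffmann et al., 2022], while some of their abilities seem to arrive suddenly [Wei et al., 2022]. Whether the suddenness is real is disputed [Schaeffer et al., 2023]. So is whether the models do more than recombine their training text [Bender et al., 2021].

Arora and Goyal [2023] proposed to study these matters by taking the scaling law as an axiom. They modeled each piece of text as using a random tuple of skills, and deduced lower bounds on competence at skills and tuples of skills. They read the scaling law as evidence of a powerful inductive bias, and left open what that bias is.

This paper identifies the bias. There are three obstacles.

1. The learner is unknown. A conclusion drawn from its loss curve must hold for every algorithm that could have produced the curve, including algorithms not yet invented.
2. The rule for combining skills is unknown. Exact analyses of inference on random graphs usually need symmetry or convexity, which a language has no reason to provide.
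3. The loss is one number, while knowledge of the skills is an infinite-dimensional object. Small advantages over a simple learner could accumulate during training until they are large.

### 1.1 Our contributions

There are $n$ skills, each with a hidden meaning, and a corpus of about $dn$ text-pieces, each generated from $k$ random skills. The *scaling law* $\ell(d)$ of a class of learners is the best loss it reliably attains as $n\to\infty$. We call a language *transparent* if the meaning of a skill can be identified from enough texts that use it. For transparent languages we prove the following.

(i) *A dichotomy.* A class that beats belief propagation while using a fixed fraction less data has a jump in its scaling law. The size of the jump is bounded below independently of the class (Theorem 5). The law is continuous if and only if learners that read a bounded neighborhood in the skill graph approximate it uniformly (Corollary 6).

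(ii) *Exact competence on complex skills.* Under a continuous law we obtain matching upper and lower bounds for every task on $k'$ skills, including $k'>k$ (Corollary 10).

(iii) *A criterion for abrupt emergence.* If the belief propagation recursion always has a unique fixed point, all classes obey the same continuous law. Otherwise no class obeys a continuous law, and the Bayes-optimal loss jumps (Theorem 12).

Without transparency, belief propagation still matches any continuous law once it is told the meanings of an arbitrarily small fraction of the skills (Theorem 11).

***Stochastic parrots* angle:** In this framework a smooth scaling law implies that the best models behave like retrieval systems. Each prediction is approximately a function of boundedly many training texts. This is compatible with competence on unseen combinations: with high probability, no two skills in a test query have appeared together in training.

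**Scope:** The learner sees the names of the skills in each text-piece, though not their meanings. Our scaling laws concern the best learners in a class, since a single learner can smooth its curve by discarding information. The conclusions describe predictions rather than internal circuits, and the constants are not explicit.

**Paper organization:** Section 2 covers earlier work and notation, and Section 3 gives the framework. Section 4 proves the dichotomy and Section 5 the criterion. The appendix proves two technical results used along the way.

## 2 Preliminaries

**Skill graphs and decoding:** Liao et al. [2024] and Nayak and Varshney [2024] postulate that a model learns by iterative decoding on the skill graph, and derive thresholds from that postulate. Here iterative decoding is a conclusion.

**Phase transitions:** Statistical physics predicts that belief propagation (BP) can be suboptimal only in the presence of a first-order transition [Zdeborová and Krzakala, 2016]. The relation between the two is well understood for codes on the erasure channel, where the recursion is scalar [Méasson et al., 2008]. For general sparse observations, Montanari [2008] showed that the Bayes posterior, after a few variables are revealed, is described by a mixture of BP fixed points. Coja-Oghlan et al. [2018] proved a variational formula under symmetry and convexity hypotheses. Optimality of BP has been obtained by proving uniqueness of the fixed point, for two symmetric types [Abbe et al., 2021; Yu and Polyanskiy, 2022] and for Potts models in certain ranges [Gu and Polyanskiy, 2023]. We know of no earlier general theorem that deduces optimality or uniqueness from continuity of the learning curve, even for computationally unbounded learners.

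**Borrowed ideas:** Appendix A follows the outline of Montanari's cavity argument. It replaces the posterior by a predictor that no test in the class can refute, an idea from Trevisan et al. [2009], Hébert-Johnson et al. [2018] and Dwork et al. [2021]. Comparing BP states by degradation is standard in coding theory. Section 4.1 is in the spirit of the sliding method for elliptic equations [Berestycki and Nirenberg, 1991].

### 2.1 Beliefs, States, and Deficiency

The meaning of a skill is a *type* $a\in\Omega=\{0,1\}^{\mathbb N}$, drawn from a prior $\pi$. Every compact metric space is a continuous image of $\Omega$, so this covers finite sets of types as well as bounded embedding vectors.

A *belief* $\mu$ is a probability measure on $\Omega$, and $e_a$ is the point mass at $a$. We identify $\mu$ with the Hilbert space vector whose coordinate at each nonempty binary word $w$ is $2^{-|w|}\mu(\text{the type begins with }w)$. Beliefs then form a compact convex set of diameter at most $1$, with the weak topology. Laws of random beliefs form a compact space under the Wasserstein distance $W$.

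A *signal* is a random variable jointly distributed with $a\sim\pi$. Its *state* is the law of the posterior belief. We write $\bot$ for the state of the empty signal and $\top$ for that of the signal $a$. We write $x\preceq u$ if a signal with state $x$ can be produced by randomized processing of one with state $u$. By Blackwell [1953] and Strassen [1965], each of the following is equivalent to $x\preceq u$.

- **(B1)** There is a coupling of $\mu\sim x$ and $\mu'\sim u$ with $\mathbb E[\mu'\mid\mu]=\mu$.
- **(B2)** $\int\phi\,\mathrm dx\le\int\phi\,\mathrm du$ whenever $\phi(\mu)=\max_j\mu(f_j)$ for finitely many continuous $f_j$. A countable family of such $\phi$ suffices.

Thus $\preceq$ is a closed partial order, and monotone sequences converge.

The *deficiency* $\delta(u,x)$ measures how well $u$ can imitate $x$ (compare Le Cam [1964]). It is the infimum, over ways of processing the $u$-signal, of the total variation distance between the laws of (type, processed signal) and (type, $x$-signal). It depends only on the states, and it cannot increase when $u$ goes up or $x$ goes down. By (B2), it is zero exactly when $x\preceq u$.

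## 3 Mathematical Framework

**Definition 1 (Language and corpus).** A *language* consists of a prior $\pi$, a finite set $\mathcal Y$ of contents, and a continuous rule $G(y\mid a_1,\dots,a_k)\ge g>0$ giving a distribution on $\mathcal Y$. A fixed number of leading bits of each type, possibly none, form its public *tag*.

The skills $1,\dots,n$ have independent types $z_s\sim\pi$. A *text-piece* consists of $k$ independent uniform skills $s_1,\dots,s_k$ and a content drawn from $G(\cdot\mid z_{s_1},\dots,z_{s_k})$. Pieces arrive as a Poisson process of rate $n$. The *corpus at scale $d$* consists of all tags and the multiset of pieces that arrive by time $d$. The *instance* $\omega_d$ is this corpus together with the hidden types.

**Note:** Tags allow non-uniform data. Add a blank content, and let a piece be non-blank with a probability in $(0,1)$ that depends only on its tags. Blank pieces then reveal nothing new. A product formula for this probability gives unequal skill frequencies, and a sum of products gives several skill clusters.

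Write $G[\mu_1,\dots,\mu_k]$ for the distribution of the content when the types are drawn independently from these beliefs. Write $G_i(y\mid a,\vec b)$ for the rule with $a$ in slot $i$ and $\vec b$ in the other slots, and set

$$\operatorname{dist}(a,a')=\max_{i,\vec b}\sum_y\big|G_i(y\mid a,\vec b)-G_i(y\mid a',\vec b)\big|.$$

**Definition 2 (Transparent language).** The *profile* of $a$ consists of its tag and the $k$ distributions $G[\pi,\dots,e_a,\dots,\pi]$. The language is *transparent* if any two types in the support of $\pi$ with the same profile are at distance zero.

We use transparency only through the following consequence.

**(T)** For every $\tau>0$ there is an $m$ such that the tag of a skill and $m$ independent (slot, content) pairs yield an estimate $\hat a$ with $\mathbb E\operatorname{dist}(a,\hat a)\le\tau$.

To see this, choose a type whose profile is closest to the empirical one. By compactness, types with close profiles are close in distance.

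### 3.1 Learners and Scaling Laws

A *procedure* receives $n$, a corpus, a bounded list of skills, and a symbol from a fixed finite set. It may toss coins of any fixed bias, and it returns a symbol from a fixed finite set. Throughout, "bounded" and "fixed" mean independent of $n$.

**Definition 3 (Closed class).** A *wrapper* of some given procedures performs a bounded number of the following steps, working on copies of its corpus:

- apply a fixed randomized function to symbols it holds, or test two skills for equality;
- draw a uniformly random skill or piece;
- read or overwrite a tag, list up to a fixed number of the pieces containing a skill, or insert or delete a piece;
- keep each piece independently with a fixed probability;
- call one of the given procedures.

A class $\mathcal C$ is *closed* if it contains all wrappers of its members, including wrappers that make no calls.

Near-linear time, polynomial time, quantum polynomial time and unlimited computation are all closed, where time covers training and answering one query. The wrappers of any collection of training pipelines also form a closed class.

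An *$r$-skill task* is a compact metric space of answers with a continuous cost $h(\text{answer};a_1,\dots,a_r)$. For a multiple-choice cloze question, $h$ is the probability that the answer is wrong. A *learner* is a procedure whose output symbols name answers. Its *cost* on an instance is the average of $h$ over $r$ independent uniform skills and its own coins.

Predicting a new text-piece is the $k$-skill task whose answers are distributions $p\ge g$ on $\mathcal Y$, with $h=-\sum_yG(y\mid\vec a)\log p(y)$. For this task we call the cost the *loss*.

**Definition 4 (Scaling law).** The class $\mathcal C$ *obeys the law* $\ell$ on an interval if, for every $d$ in it:

1. every learner in $\mathcal C$ has $\liminf_n\mathbb E[\text{loss}]\ge\ell(d)$;
2. for every $\epsilon>0$, some learner in $\mathcal C$ has $\limsup_n\Pr[\text{loss}>\ell(d)+\epsilon]\le\epsilon$.

No functional form is assumed.

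### 3.2 Local Learners

Given a law $x$ on beliefs, consider the following signal about $a\sim\pi$. It contains the tag $c$ of $a$ and a $\mathrm{Poisson}(kd)$ number of independent *records*. Record $j$ consists of a uniform slot, independent beliefs from $x$ for the other slots, and a content $y_j$ drawn from $m_j(\cdot\mid a)=G[\mu_{j1},\dots,e_a,\dots,\mu_{jk}]$. The posterior is

$$\nu(\mathrm da)\ \propto\ \mathbf 1[a\text{ has tag }c]\;\prod_j m_j(y_j\mid a)\;\pi(\mathrm da). \tag{1}$$

Let $F_d(x)$ be the law of $\nu$. This is always a state, and it is jointly continuous in $(d,x)$ because $G$ is continuous and positive.

When $x$ is a state, a record is a text-piece whose other skills are observed through signals of state $x$. Hence $F_d(x)$ is increasing in both $d$ and $x$. It follows that

$$b_d=\lim_R F_d^R(\bot)\qquad\text{and}\qquad w_d=\lim_R F_d^R(\top)$$

are the least and greatest fixed points of $F_d$.

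For a task $h$, define

$$\mathcal L_h(x)=\mathbb E_{\mu_1,\dots,\mu_r\sim x}\ \min_{\text{answer}}\int h\ \mathrm d\mu_1\cdots\mathrm d\mu_r .$$

This is continuous, and decreasing in $\preceq$ by (B1). For the loss it equals $\mathcal L(x)=\mathbb E\,H(G[\mu_1,\dots,\mu_k])$, where $H$ is entropy.

*Radius-$R$ BP* starts from the prior, applies (1) for $R$ rounds toward the query skills, and gives the best answer under the product of the resulting beliefs. The neighborhoods of boundedly many random skills converge to independent Poisson trees. Applying this to one query and to two independent queries shows that the cost converges in probability to $\mathcal L_h(F_d^R(\bot))$. Put

$$\ell_R(d)=\mathcal L(F_d^R(\bot)),\qquad \ell_{\mathrm{BP}}(d)=\mathcal L(b_d)=\lim_R\ell_R(d).$$

Capping the number of pieces read at a large constant changes the answer with arbitrarily small probability. The capped learner is a wrapper, so it belongs to every closed class.

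## 4 Analysis of Emergence (smooth scaling)

**Theorem 5 (Main).** *Fix a transparent language and scales $0<t<d$. There is a $\gamma>0$, depending only on these, such that for every closed class obeying a law $\ell$ on $[0,t]$, at least one of the following holds:*

- *$\ell(t)\ge\ell_{\mathrm{BP}}(d)$;*
- *$\ell$ has a jump of size at least $\gamma$ in $[0,t]$.*

**Corollary 6 (Smooth laws are local).** *Let a closed class $\mathcal C$ obey $\ell$ on $[0,T]$, for a transparent language.*

*(a) The law $\ell$ is continuous if and only if $\ell_R\to\ell$ uniformly on $[0,T]$. In particular, a continuous law equals $\ell_{\mathrm{BP}}$.*

*(b) Suppose $\ell$ is continuous, and choose $R$ with $\ell_R\le\ell+\epsilon$. If a learner in $\mathcal C$ has expected loss at most $\ell(d)+\epsilon+o(1)$, then its prediction $p$ and the prediction $p_R$ of radius-$R$ BP satisfy $\mathbb E\|p-p_R\|_2^2\le 8\epsilon/g+o(1)$.*

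**Key Hurdle:** It is tempting to argue that a little more data changes the loss only a little, so a local learner that was nearly optimal stays nearly optimal. This fails because the errors add up over many steps, and $F_d$ can amplify them. We need a comparison that loses nothing at each step. Lemma 9 supplies one: a fixed surplus of data turns approximate domination into exact domination, and the same surplus serves at every step.

First we attach states to an arbitrary class. To avoid repeated passage to subsequences, fix a nonprincipal ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for the limit along it. This limit exists for every sequence in a compact space, and it agrees with the ordinary limit when that exists. The following is proved in Appendix A and does not need transparency.

**Theorem 7.** *For every closed class $\mathcal C$ there are random states $X_d$, $d\ge0$, and random variables $\mathrm{Cost}_{A,d}$, one for each learner $A\in\mathcal C$ and scale $d$, on a common probability space. The joint laws of the $\mathrm{Cost}_{A,d}$ are the $\operatorname{Lim}$ of the joint laws of the costs on $\omega_d$. Moreover:*

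*(a) $X_d=F_d(X_d)$ almost surely;*

*(b) $X_d\preceq X_{d'}$ almost surely, for $d<d'$;*

*(c) $\mathrm{Cost}_{A,d}\ge\mathcal L_h(X_d)$ almost surely, for every learner $A$ for a task $h$;*

*(d) for the loss, $\inf_A\mathbb E\,\mathrm{Cost}_{A,d}=\mathbb E\,\mathcal L(X_d)$.*

Suppose $\mathcal C$ obeys $\ell$. Part 2 of Definition 4 and (c) give $\mathcal L(X_d)\le\ell(d)$ almost surely. Part 1 and (d) give $\mathbb E\,\mathcal L(X_d)\ge\ell(d)$. Therefore

$$\mathcal L(X_d)=\ell(d)\quad\text{almost surely}. \tag{2}$$

By (b), $\ell$ is non-increasing. Next we show that the loss detects every movement of these states.

**Lemma 8.** *(a) If $x\preceq x'$ are fixed points of $F_d$ with $\mathcal L(x)=\mathcal L(x')$, then $x=x'$.*

*(b) For all $T,\eta>0$ there is a $\gamma>0$ with the following property. Suppose $s\le s'\le T$ and $x=F_s(x)\preceq x'=F_{s'}(x')$. If $s'-s\le\gamma$ and $\mathcal L(x)-\mathcal L(x')\le\gamma$, then $\delta(x,x')<\eta$.*

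*Proof.* (a) The map $F_0$ is constant, so assume $d>0$. Take independent pairs $(\mu_i,\mu_i')$ as in (B1). Since $G[\cdot]$ is multilinear and entropy is strictly concave,

$$G[\mu_1',\dots,\mu_k']=G[\mu_1,\dots,\mu_k]\quad\text{almost surely}.$$

Conditioning on $\mu_1'$ and $\mu_1,\dots,\mu_k$ shows that $G[\mu_1',\mu_2,\dots,\mu_k]$ has the same value.

Fix $y$, and let $m'(a)=G[e_a,\mu_2',\dots,\mu_k'](y)$ and $m(a)=G[e_a,\mu_2,\dots,\mu_k](y)$. We have shown that $\mu_1'(m'-m)=0$ almost surely. Let $\mathcal N$ be the space of continuous functions that integrate to zero under every belief in the support of $x'$. Since $\mu_1'$ is independent of $m'-m$, we get $m'-m\in\mathcal N$ almost surely.

Now use $x'=F_d(x')$. With positive probability the signal in (1) has exactly one record, with slot $1$ and content $y$. Conditioning on this and on the tag changes the law of the record's beliefs by a positive density. So almost surely, for every tag $c$ of positive probability, the belief proportional to $\mathbf 1[\text{tag}=c]\,m'\pi$ lies in the support of $x'$.

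Summing over tags, $m'$ is orthogonal to $\mathcal N$ in $L^2(\pi)$. So is its conditional expectation $m$. Thus $m'-m$ is orthogonal to itself, and $m'=m$ holds $\pi$-almost everywhere. The same argument applies to every slot and content. These functions determine the law of (1), so $x=F_d(x)=F_d(x')=x'$.

(b) Otherwise, take counterexamples with $\gamma\to0$ and pass to a convergent subsequence. By (a), the limits of $x$ and $x'$ coincide, so $W(x,x')\to0$.

Process the signal of $F_s(x)$ by replacing each belief in each record with its partner under an optimal coupling of $x$ and $x'$. By uniform continuity of $G[\cdot]$, the result is within $o(1)$ in total variation of the signal of $F_s(x')$, uniformly in $a$. That signal is within $k(s'-s)$ of the signal of $F_{s'}(x')$. Hence $\delta(x,x')\to0$, a contradiction. ∎

### 4.1 The sliding argument

**Lemma 9 (Approximate domination is exact).** *For a transparent language and $0<t<d$, there is an $\eta>0$ such that for all states $x,u$,*

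$$x\preceq F_t(x),\qquad F_d(u)\preceq u,\qquad \delta(u,x)<\eta\qquad\Longrightarrow\qquad x\preceq u.$$

*Proof.* Let $C=3k^2t/g$. Take $m$ from (T) with $\tau=1/C$. Put $q=\Pr[\mathrm{Poisson}(k(d-t))\ge m]$ and $\eta=q/C$. We show that whenever $\delta(u,x)<\rho<\eta$,

$$\delta\big(F_d(u),F_t(x)\big)\le\rho/2. \tag{3}$$

The hypotheses give $\delta(u,x)\le\delta(F_d(u),F_t(x))$. Letting $\rho\downarrow\delta(u,x)$ then yields $\delta(u,x)\le\delta(u,x)/2$, so $x\preceq u$.

To prove (3), split the records of $F_d(u)$ at random into a main part of rate $kt$ and a spare part of rate $k(d-t)$. The two parts are independent given the type $a$. We pass the tag along unchanged and process the records in three steps.

*Step 1: imitate.* In each main record, process the signals of the other skills so that each imitates $x$ with error at most $\rho$. Let $\alpha$ be the joint law of the $k-1$ other types $\vec b$ and their processed signals $o$. Let $\beta$ be the corresponding law for true $x$-signals. Then $(\alpha-\beta)_+$ has mass at most $k\rho$.

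*Step 2: discard the excess.* Let $\sigma(o)$ be the density of the $o$-marginal of $(\alpha-\beta)_+$ with respect to the $o$-marginal of $\alpha$. Keep each main record with probability $\theta(o)=(1-\sigma(o)/g)_+$. Then

$$\int(1-\theta)\,\mathrm d\alpha\le k\rho/g,\qquad \|\beta-\theta\alpha\|\le 3k\rho/g,$$

where $\|\cdot\|$ is the total mass of the absolute value. Given $a$, the kept records form a Poisson process. Its intensity falls short of the intensity of the records of $F_t(x)$ by

$$M_a(i,y,\mathrm do)=t\int_{\vec b}G_i(y\mid a,\vec b)\,(\beta-\theta\alpha)(\mathrm d\vec b,\mathrm do).$$

This measure is nonnegative for every $a$. That is clear where $\theta=0$. On a set $S$ of signals where $\theta>0$, the bounds $g\le G_i\le1$ give

$$\int_S G_i\,\mathrm d(\beta-\alpha)+\int_S G_i\,(1-\theta)\,\mathrm d\alpha\ \ge\ -\int_S\sigma\,\mathrm d\alpha+g\int_S\frac{\sigma}{g}\,\mathrm d\alpha=0.$$

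The total mass of $M_a$ is $\lambda=kt\int(1-\theta)\,\mathrm d\alpha\le C\rho<q$, which does not depend on $a$. Also

$$\|M_a-M_{a'}\|\le C\rho\operatorname{dist}(a,a').$$

*Step 3: supply what is missing.* Adding an independent Poisson process of intensity $M_a$ would give exactly the signal of $F_t(x)$. We do not know $a$, but we rarely need to add anything.

Draw the number $N\sim\mathrm{Poisson}(\lambda)$ of new records using only the number of spare records and fresh coins. Since $\Pr[N>0]<q$, we can arrange that $N>0$ only when there are at least $m$ spare records. In that case compute $\hat a$ from the first $m$ of them, and draw the new records from $M_{\hat a}/\lambda$.

The accuracy of $\hat a$ is unaffected by conditioning on these counts. So the total variation error is at most

$$\tfrac12\,\mathbb E\|M_a-M_{\hat a}\|\le\tfrac12C\rho\tau=\rho/2.\qquad∎$$

*Proof of Theorem 5.* Take $\eta$ from Lemma 9, and then $\gamma$ from Lemma 8(b) with $T=t$. Suppose every jump of $\ell$ is smaller than $\gamma$. Since $\ell$ is monotone, there is a partition $0=s_0<\dots<s_J=t$ such that each interval has length at most $\gamma$ and $\ell$ drops by at most $\gamma$ across it.

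Choose an outcome at which (2) and Theorem 7(a),(b) hold at all these scales, and write $x_j=X_{s_j}$. We show by induction that $x_j\preceq b_d$. At the start, $x_0=b_0\preceq b_d$. If $x_j\preceq b_d$, then Lemma 8(b) gives

$$\delta(b_d,x_{j+1})\le\delta(x_j,x_{j+1})<\eta .$$

Moreover $x_{j+1}=F_{s_{j+1}}(x_{j+1})\preceq F_t(x_{j+1})$. Lemma 9 now gives $x_{j+1}\preceq b_d$. At the end, $\ell(t)=\mathcal L(x_J)\ge\mathcal L(b_d)$. ∎

*Proof of Corollary 6.* (a) Let $\ell$ be continuous and $0<d\le T$. Letting $t\uparrow d$ in Theorem 5 gives $\ell(d)\ge\mathcal L(b_d)$. Since $X_d$ is a fixed point, $b_d\preceq X_d$. By (2) and Lemma 8(a),

$$X_d=b_d\quad\text{almost surely},\qquad \ell(d)=\ell_{\mathrm{BP}}(d). \tag{4}$$

This also holds at $d=0$. The continuous functions $\ell_R$ decrease to $\ell$, so the convergence is uniform by Dini's theorem. Conversely, a uniform limit of the $\ell_R$ is continuous.

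(b) The second derivative of $-\log$ is at least $1$ on $(0,1]$, and $G\ge g$. So the expected loss of $(p+p_R)/2$ is at most

$$\ell(d)+\epsilon-\tfrac g8\,\mathbb E\|p-p_R\|_2^2+o(1).$$

Up to an arbitrarily small error from capping, this average is a learner in $\mathcal C$. Its expected loss is therefore at least $\ell(d)-o(1)$. ∎

### 4.2 Competence on $k'$-tuples of skills

**Corollary 10.** *Let a closed class obey a continuous law on $[0,T]$, for a transparent language. Let $h$ be a task on any number $k'$ of skills, and let $d\le T$. Every learner in the class has expected cost at least $\mathcal L_h(b_d)-o(1)$, and radius-$R$ BP approaches this value as $R\to\infty$. The function $d\mapsto\mathcal L_h(b_d)$ is continuous on $[0,T]$.*

*Proof.* The lower bound follows from (4) and Theorem 7(c), since the ultrafilter was arbitrary. The upper bound is in Section 3.2. The one-sided limits of $s\mapsto b_s$ at $d$ are fixed points of $F_d$. They are comparable to $b_d$ and have loss $\ell(d)$, so they equal $b_d$ by Lemma 8(a). ∎

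For example, ask for one specified bit of each of $k'$ skills, and count the answer as correct only if all the bits are. If the best single-skill error is $\theta$, the best competence on $k'$-tuples is exactly $(1-\theta)^{k'}$. Arora and Goyal obtained the lower bound that halving the error doubles the length of the tuples a model can handle. For these tasks and small $\theta$, that rate is exact.

### 4.3 Extending the theory to all languages

Without transparency, symmetry can keep BP at the prior forever, as happens when the content is a noisy parity. The usual remedy is to reveal the types of a random $\xi$ fraction of the skills. This replaces $F_d$ by the mixture $F_d^\xi=(1-\xi)F_d+\xi\top$, whose least fixed point we call $b_d^\xi$.

**Theorem 11.** *For every language and all $d>0$ and $\xi\in(0,1)$ there is a $\gamma>0$ with the following property. If a closed class obeys $\ell$ on $[0,d]$, then $\ell(d)\ge\mathcal L(b_d^\xi)$ or $\ell$ has a jump of size at least $\gamma$.*

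*Proof.* Repeat the proof of Lemma 9 with $t=d$, with $F_d^\xi(u)$ in place of $F_d(u)$, and with $q=\xi$. In Step 3, use the event that the type is revealed in place of the spare records, and take $\hat a=a$. The proof of Theorem 5 then applies with $b_d^\xi$ in place of $b_d$. ∎

## 5 Analysis of Emergence (abrupt scaling)

The sliding argument can also be run downward from very large scales. This shows which languages have jumps. Let $L_n(d)$ be the expected loss of the Bayes-optimal predictor. These functions are monotone and bounded, so they have pointwise convergent subsequences.

**Theorem 12 (Criterion for abrupt emergence).** *Fix a transparent language.*

*(a) Suppose $F_d$ has a unique fixed point for every $d$. Then $\ell_{\mathrm{BP}}$ is continuous, every closed class obeys it on $[0,\infty)$, and $L_n\to\ell_{\mathrm{BP}}$.*

*(b) Otherwise, no closed class obeys a continuous law on $[0,\infty)$, and every subsequential pointwise limit of $L_n$ has a jump.*

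*Proof.* (a) The map $d\mapsto b_d$ has a closed graph and takes values in a compact space, so it is continuous. Theorem 7(a) forces $X_d=b_d$. Part 1 of Definition 4 follows from Theorem 7(c), and part 2 from capped BP. The Bayes predictor is a uniform limit of learners in the unlimited class, which gives the last claim.

(b) Suppose (2) holds on $[0,\infty)$ with $\ell$ continuous. We show that $w_t=b_t$ for every $t>0$. Fix $d>t$ and take $\eta$ from Lemma 9. For every $s\ge d$ we have $F_d(X_s)\preceq X_s$.

By (T), the signal of $F_T(\bot)$ yields an estimate $\hat a$ with $\mathbb E\operatorname{dist}(a,\hat a)\to0$ as $T\to\infty$. Generating the records of $F_t(\top)$ from $\hat a$ in place of $a$ has error at most $kt\,\mathbb E\operatorname{dist}(a,\hat a)$. So for some large $T>d$,

$$\delta(X_T,w_t)\le\delta\big(F_T(\bot),F_t(\top)\big)<\eta.$$

Lemma 9 gives $w_t\preceq X_T$.

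Partition $[d,T]$ finely enough for Lemma 8(b), and let $x_j$ be the states at the partition points. If $w_t\preceq x_{j+1}$, then $\delta(x_j,w_t)\le\delta(x_j,x_{j+1})<\eta$, so $w_t\preceq x_j$ by Lemma 9. Descending through the partition, we reach $w_t\preceq X_d$, and hence $\mathcal L(w_t)\ge\ell(d)$.

Now let $d\downarrow t$. The proof of (4) used the scaling law only through (2), so

$$\mathcal L(w_t)\ge\ell(t)=\mathcal L(b_t).$$

Lemma 8(a) gives $w_t=b_t$. This proves the claim about closed classes.

For a continuous subsequential limit $\ell$ of $L_n$, choose an ultrafilter containing the subsequence. Lemma 14 in Appendix B shows that (2) holds for the unlimited class, so the same argument applies. ∎

Both cases occur. If the content consists of independent noisy observations of the $k$ skills, then $F_d$ is constant and case (a) holds.

For case (b), let types be uniform signs and $k=3$. The content is a pair of conditionally independent signs with means $\frac12a_1a_2a_3$ and $\kappa a_1$, where $0<\kappa<1$. This language is transparent. Let $v(x)$ be the mean square of the posterior mean.

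Bounding relative entropy to the uniform content by $\chi^2$-divergence, one record carries at most $v(x)^2+2\kappa^2$ nats about the type. Subadditivity of information and Pinsker's inequality give

$$v(F_d(x))\le6d\,\big(v(x)^2+2\kappa^2\big).$$

For $\kappa=1/(17d)$, induction from $\bot$ gives $v(b_d)\le1/(12d)$.

On the other hand, if the other skills can be guessed with error at most $1/10$, then each record gives a vote of bias at least $0.32$. For large $d$ the majority vote again has error at most $1/10$. Induction from $\top$ gives $v(w_d)\ge0.64$, so $b_d\ne w_d$.

## 6 Takeaways about scaling and emergence

These statements concern transparent languages in the framework of Section 3.

**1. There is only one smooth scaling law.** Two closed classes that obey continuous laws on $[0,T]$ obey the same law, however different their architectures and budgets.

**2. Outperforming local learning leaves a mark on the loss curve.** A class cannot pull away from BP gradually. Its law must jump at or before the scale where it gains the advantage.

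**3. Abrupt emergence cannot hide from the loss.** If the loss is continuous, so is the best competence on every fixed task. Long tuples can make a curve such as $(1-\theta)^{k'}$ very steep, but they cannot make it jump.

**4. Abrupt emergence is collective.** Since $\mathcal L$ is uniformly continuous, a jump in the loss moves the distribution of beliefs by a fixed Wasserstein distance. A constant fraction of the skills must therefore take part.

## 7 Conclusions

On a random skill graph, continuity of the scaling law determines the loss, the predictions of the best models, and their competence on every tuple of skills. Theorem 12 identifies the transparent languages for which continuity fails.

Several questions remain. We have not shown that polynomial time obeys a scaling law for every language. We have not treated corpora in which skill names are hidden, or in which the number of pieces per skill grows with $n$. Explicit bounds on $\gamma$ and $R$ would allow the dichotomy to be tested on synthetic corpora.

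## A Technical Theorems about Closed Classes

### A.1 The best estimator in a class

Fix $d$ and write $\omega=\omega_d$. A *hint* is an independent uniform skill together with a fixed number of leading bits of its type. A *hinted procedure* is a member of $\mathcal C$ supplied with boundedly many hints. Wrappers of hinted procedures are hinted procedures, with fresh hints used for each call. We remove the hints at the end.

An *estimator* is a hinted procedure $P$ that maps a skill to one of finitely many vectors in the Hilbert space of Section 2.1. For a uniform skill $v$, let

$$\mathrm{Risk}(P)=\operatorname{Lim}\mathbb E\|e_{z_v}-P(v)\|^2,$$

and let $\mathrm{Risk}^*$ be the infimum over estimators. For $\epsilon>0$, choose $P$ with risk at most $\mathrm{Risk}^*+\epsilon^2$. Projecting onto the set of beliefs cannot increase risk, so we may assume $P$ outputs beliefs.

We use two consequences of near-optimality. First, let $Q$ be a vector of norm at most $1$ computed by a hinted procedure from $v$ and the output $\mu=P(v)$. Then

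$$\big|\operatorname{Lim}\mathbb E\langle e_{z_v}-\mu,Q\rangle\big|\le\epsilon. \tag{5}$$

Indeed, if this limit is $c$, then $P+cQ$ is an estimator with risk at most $\mathrm{Risk}(P)-c^2$.

Second, for any estimator $P'$, the parallelogram law applied to $(P+P')/2$ gives

$$\operatorname{Lim}\mathbb E\|P(v)-P'(v)\|^2\le2\epsilon^2+2\big(\mathrm{Risk}(P')-\mathrm{Risk}^*\big). \tag{6}$$

Let $X=X(\omega)$ be the law of $P(v)$ given $\omega$. Write $U\approx V$ if the expected distance between $U$ and $V$ tends to zero when we first take $\operatorname{Lim}$ over $n$ and then let $\epsilon\to0$.

**Lemma 13 (The beliefs pass every test).** *Fix $r$ and a uniformly bounded equicontinuous family $\mathcal F$ of functions on $\Omega^r$. Draw independent uniform skills $v_1,\dots,v_r$, and obtain $\mu_i=P(v_i)$ by independent runs. Let a hinted procedure, which may depend on $P$, see the skills and beliefs and select $f$ from a finite subset of $\mathcal F$. Then*

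$$\Delta:=\mathbb E\Big[f(z_{v_1},\dots,z_{v_r})-\int f\,\mathrm d\mu_1\cdots\mathrm d\mu_r\ \Big|\ \omega\Big]\approx0.$$

*The same holds if the procedure also sees a random subsample of the corpus and we condition on that subsample as well.*

*Proof.* Rescale so that $|f|\le1$. By equicontinuity, at the price of an arbitrarily small error we may assume that every $f$ depends only on the first $J$ bits of each type, with $J$ independent of $\epsilon$.

The expression in brackets is the telescoping sum $\sum_i[f_i(z_{v_i})-\mu_i(f_i)]$, where

$$f_i(a)=\int f(z_{v_1},\dots,z_{v_{i-1}},a,b_{i+1},\dots,b_r)\,\mu_{i+1}(\mathrm db_{i+1})\cdots\mu_r(\mathrm db_r).$$

A hinted procedure can produce $f_i$ from $(v_i,\mu_i)$ by using hints as the other skills. The $i$th term has the form $\langle e_{z_{v_i}}-\mu_i,Q\rangle$ with $\|Q\|\le4^J$. So (5) gives $|\operatorname{Lim}\mathbb E\Delta|\le r4^J\epsilon$, for every selecting procedure.

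Using $r$ further hints as the skills, a procedure can compute a conditionally independent copy $\hat\Delta\in[-2,2]$ of the expression in brackets. Apply the bound just proved to the procedure that selects $\hat\Delta f/2$. Its conditional mean is $\Delta^2/2$, so

$$\operatorname{Lim}\mathbb E\Delta^2\le2r4^J\epsilon .$$

For the last claim, draw the subsample once and use it in both copies. ∎

### A.2 Proof of Theorem 7

Choose an estimator as above for every $d$ and every $\epsilon=1/j$. Take $\operatorname{Lim}$, first over $n$ and then over $j$, of the finite-dimensional joint laws of the $X(\omega_d)$ and the costs. Each coordinate lies in a compact metric space and the limits are consistent. Kolmogorov's extension theorem therefore gives the $X_d$ and $\mathrm{Cost}_{A,d}$. It suffices to prove each assertion up to $\approx$.

**Part (a), step 1: removing a skill does not change $X$.** Draw a uniform skill $v$ and let $a=z_v$. Form $\omega^-$ by deleting all pieces that contain $v$ and redrawing the type of $v$ from $\pi$. By independence in the Poisson process, $(\omega^-,v)$ has the law of $(\omega,v)$ conditioned on $v$ being isolated. The fraction of isolated skills converges in $L^2$ to $e^{-kd}>0$. Hence the laws of $\omega^-$ and $\omega$ are at total variation distance $o(1)$.

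Given $(\omega^-,v)$, the old type $a$ has law $\pi$. Up to total variation $o(1)$, the deleted pieces are $N\sim\mathrm{Poisson}(kd)$ independent pieces. Each has $v$ in a uniform slot, independent uniform skills in the other slots, and content drawn from $G$. Call these other skills the *neighbors* of $v$.

Let $P'$ be the estimator that draws a skill independently of its input, deletes that skill's pieces, redraws its tag, and then runs $P$ on the input. It skips the deletion if there are more than $N_0$ pieces. Its hints hit the altered skill with probability $o(1)$. Thus

$$\mathrm{Risk}(P')\le\mathrm{Risk}(P)+\Pr[N>N_0].$$

Apply (6) and let $N_0\to\infty$. Writing $X^-=X(\omega^-)$, we obtain $\operatorname{Lim}\mathbb E\,W(X,X^-)\le2\epsilon$. So $X\approx X^-$.

**Part (a), step 2: the beliefs satisfy (1).** Let $\mu$ be the output of $P(v)$ on $\omega$. Run $P$ on $\omega^-$ at each neighbor. Let $\nu$ be given by (1), using those beliefs, the deleted contents and the old tag. We claim that $\mu\approx\nu$. We have

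$$\|\mu-\nu\|^2=\langle e_a-\nu,\mu-\nu\rangle-\langle e_a-\mu,\mu-\nu\rangle. \tag{7}$$

All terms are bounded, so it is enough to work on the event $N\le N_0$ for each fixed $N_0$. A hinted procedure can compute $(\mu-\nu)\mathbf 1[N\le N_0]$ from $v$ and $\mu$. By (5), the last term in (7) contributes at most $\epsilon$.

For the first term, fix $N$ and the slots, and apply Lemma 13 with $r=N(k-1)$. The selecting procedure treats its $r$ skills as neighbors. It draws a uniform skill $v$ and selects $f=0$ unless $v$ is isolated.

If $v$ is isolated, the procedure goes through every tag $c$ of positive probability and every list $\vec y$ of contents. For each, it gives $v$ that tag, inserts the corresponding pieces in a copy of the corpus, and runs $P(v)$ to get $\mu_{c,\vec y}$. It also computes $\nu_{c,\vec y}$ from (1). It then selects

$$f(\vec b)=\sum_{c,\vec y}\int_{\text{tag}=c}\ \prod_{j\le N}G_{i_j}(y_j\mid a,\vec b_j)\ \big\langle e_a-\nu_{c,\vec y},\ \mu_{c,\vec y}-\nu_{c,\vec y}\big\rangle\,\pi(\mathrm da), \tag{8}$$

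where $i_j$ is the slot of $v$ and $\vec b_j$ lists the neighbors' types in piece $j$. These functions lie in a bounded equicontinuous family that does not depend on $\epsilon$.

Integrating (8) against the neighbors' beliefs turns the measure on $a$ into a multiple of $\nu_{c,\vec y}$. That integral is therefore exactly zero. At the neighbors' true types, step 1 shows that the mean of $f$ is $e^{-kd}$ times the mean of the first term of (7) given $N$ and the slots, up to $o(1)$. By Lemma 13 this mean vanishes in the limit. Hence $\mu\approx\nu$.

**Part (a), step 3: the fixed point equation.** Let $\phi$ be a continuous function on beliefs. For each $N$ and choice of slots, apply Lemma 13 to (8) with the inner product replaced by $\phi(\nu_{c,\vec y})$, and with no isolation test. The lemma applies to $\omega^-$ because its law is within $o(1)$ of that of $\omega$. Given $\omega^-$, the neighbors' beliefs are independent with law $X^-$. Averaging over $N$ and the slots gives

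$$\mathbb E[\phi(\nu)\mid\omega^-]\approx\int\phi\,\mathrm dF_d(X^-).$$

The function $\Gamma(x)=\int\phi\,\mathrm dx-\int\phi\,\mathrm dF_d(x)$ is bounded and uniformly continuous. By steps 1 and 2,

$$\mathbb E\,\Gamma(X)^2=\mathbb E\Big[\Gamma(X)\Big(\phi(\mu)-\int\phi\,\mathrm dF_d(X)\Big)\Big]\approx\mathbb E\Big[\Gamma(X^-)\Big(\phi(\nu)-\int\phi\,\mathrm dF_d(X^-)\Big)\Big]\approx0.$$

Using a countable dense family of $\phi$, we get $X_d=F_d(X_d)$ almost surely. In particular $X_d$ is a state.

**Part (b).** The corpus at scale $d$ is a random subsample of the corpus at scale $d'$. Let $\mu$ and $\mu'$ be the outputs of the two estimators at the same uniform skill $v$. Take $\phi$ as in (B2), and let $f$ be a function $f_j$ attaining the maximum at $\mu$. Then

$$\phi(\mu')-\phi(\mu)\ \ge\ \big[f(z_v)-\mu(f)\big]-\big[f(z_v)-\mu'(f)\big].$$

Condition on both instances. The first bracket has conditional mean $\approx0$ by Lemma 13 at scale $d$. So does the second, by the subsample version at scale $d'$. Thus (B2) holds almost surely for $X_d$ and $X_{d'}$.

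**Part (c).** In Lemma 13, run $A$ on the skills and select $f=h(A\text{'s answer};\cdot)$. The conditional mean of $f$ at the true types is the cost of $A$. Its integral against the beliefs is at least the minimum over all answers, and this minimum has conditional mean $\mathcal L_h(X)$.

**Part (d).** One inequality follows from (c). For the other, the case $d=0$ is settled by reading tags, so let $d>0$. By Lemma 13, the hinted learner that predicts $G[P(v_1),\dots,P(v_k)]$ has loss $\approx\mathcal L(X)$. It remains to remove its hints.

Set aside $M$ random pieces, with $M$ fixed. Shifting a $\mathrm{Poisson}(dn)$ count by $M$ changes its law by $o(1)$. So up to total variation $o(1)$, we hold a corpus at scale $d$ and $M$ independent test pieces.

Draw the hint skills once. There is a fixed number $K$ of possible values for their revealed bits. Each value defines a predictor, and one value is correct. Evaluate all $K$ predictors on the $M$ pieces, and answer the query with the best one. This is a wrapper that uses no hints. Losses lie in $[0,\log(1/g)]$, so its expected loss exceeds that of the hinted learner by at most $2\log(1/g)\sqrt{K/M}+o(1)$. Taking $M$ large finishes the proof. ∎

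## B Concentration of the Bayes Loss

**Lemma 14.** *Let $\mathcal C$ be the unlimited class and $\ell(d)=\operatorname{Lim}L_n(d)$. If $\ell$ is continuous, then (2) holds for every $d$.*

*Proof.* Let $\lambda_n(t)$ be the loss of the Bayes predictor on $\omega_t$. This predictor is a uniform limit of learners, so we may include the limit $\Lambda_t$ of $\lambda_n(t)$ among the costs in Theorem 7. Part (c) gives $\Lambda_t\ge\mathcal L(X_t)$. Part (d) and Bayes optimality give $\mathbb E\Lambda_t\le\mathbb E\mathcal L(X_t)$. Thus $\Lambda_t=\mathcal L(X_t)$ almost surely.

By part (b), for $t>d$,

$$\mathbb E\big(\lambda_n(t)-\lambda_n(d)\big)_+\to0. \tag{9}$$

This is an ordinary limit, because the argument so far applies to every ultrafilter.

Next we show that $\int_0^s\lambda_n(t)\,\mathrm dt$ has variance $O(1/n)$. Let $S$ be minus the logarithm of the probability of the contents at scale $s$, given the skill tuples and tags. By the chain rule, $S$ is the sum of the Bayes predictor's log losses on the successive pieces. Its compensator, in the filtration that includes the types, is $n\int_0^s\lambda_n(t)\,\mathrm dt$. The difference is a martingale of variance at most $sn\log^2(1/g)$. So it suffices to show $\operatorname{Var}S=O(n)$.

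Adding one piece changes $S$ by at most $\log(1/g)$. The Poincaré inequality for Poisson processes bounds the variance by the expected squared effect of one added point, integrated against the intensity [Last and Penrose, 2017]. It gives $\operatorname{Var}(S\mid z)\le sn\log^2(1/g)$.

Once the pieces containing a skill are deleted, $S$ does not depend on that skill's type. So changing one type changes $\mathbb E[S\mid z]$ by at most $2ks\log(1/g)$. The Efron–Stein inequality gives $\operatorname{Var}\mathbb E[S\mid z]=O(n)$, as required.

For $\tau>0$, the average of $\lambda_n$ over $[d,d+\tau]$ therefore concentrates around its mean, which is at least $L_n(d+\tau)$. By (9) and dominated convergence, the amount by which this average exceeds $\lambda_n(d)$ tends to zero in $L^1$. Hence $\Lambda_d\ge\ell(d+\tau)$ almost surely. Letting $\tau\downarrow0$ and using $\mathbb E\Lambda_d=\ell(d)$, we conclude that $\mathcal L(X_d)=\Lambda_d=\ell(d)$ almost surely. ∎
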